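# The Exact Price of Covering Every Subgroup in Conformal Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal sampling returns those sampled answers of a language model whose verifier scores fall below a calibrated threshold. Conditional Factuality Control (CFC), due to Ye, Pan and Li, targets coverage over a fixed linear class of prompt weights. We determine the cost of extending this guarantee to *every* group of prompts of mass at least $\gamma$, under every distribution. We study prompt-dependent thresholds that may defer, calibrated on $N$ prompts with at least two labelled candidates each.

Suppose that prompts are nonatomic and share a convex size–coverage curve, with slope $b>0$ and curvature $c>0$ at the target, and that deferring is not a cheap way to gain coverage. We prove that every valid procedure exceeds the conditional oracle's set size by a fraction at least $(\frac32-o(1))(b^2c\Lambda^2/N)^{1/3}$ of the candidate pool, for an explicit constant $\Lambda$. For a PAC certificate the cost rises to order $N^{-1/4}$, and we identify its optimal limit law. When CFC's quantile model is correct and regular, a tuned post-processing of CFC comes arbitrarily close to both bounds, constants included. It must use more than CFC's success scores, for which the price of validity does not vanish.

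## 1. Introduction

Sampling several answers from a large language model (LLM) and filtering them with a verifier gives a set that often contains a correct one. Conformal calibration makes this happen with a prescribed probability $1-\alpha$ on average over prompts [9]. Ye, Pan and Li [1] let the threshold depend on the prompt. For their method, CFC, they state three results:

- exact coverage for the nonnegative weights in a linear class (their Theorem 4.1);
- a certificate with slack $O(\sqrt{\log(1/\delta)/N})$ for coverage averaged over prompts (Theorem 4.2);
- convergence of the set size to that of the conditional oracle, if the learned threshold is consistent (Theorem 4.4).

*Motivation.* None of these results protects a group that the features fail to describe, unless one assumes that the quantile model is right. The natural improvement is to cover all groups of mass at least $\gamma$ with no assumptions, while keeping oracle size whenever the model does happen to be right. For ordinary regression data, Barber et al. [3] showed that all-group coverage has only essentially trivial solutions.

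Conformal sampling has more information. Each calibration prompt comes with a pool of independent labelled candidates, which CFC reduces to a single minimum score. A hidden hard group makes the number of accepted correct candidates overdispersed, and this can be detected without locating the group. We work out exactly how much this information buys.

Our results, under the assumptions of Section 4.3, are as follows.

- **An inequality for all valid procedures.** If the prompt-level coverage gap tends to zero in mean square and has mean $o(N^{-1/4})$, then its mean times its root mean square is at least $(\Lambda-o(1))/\sqrt N$ (Theorem 4.4).
- **The price of exact validity.** The optimal excess size is asymptotic to $\frac32(b^2c\Lambda^2/N)^{1/3}$ (Theorem 4.5). The lower bound holds at each admissible distribution, even for a procedure designed for it.
- **The price of a certificate.** The optimal excess size of a PAC procedure is of order $N^{-1/4}$, with an explicit limit law (Theorem 4.6). So an $N^{-1/2}$ slack cannot be extended to all groups.
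- **Matching procedures.** Two post-processings of CFC are valid under every distribution (Theorems 4.1 and 4.2). They approach these constants when CFC is correctly specified.

## 2. Related Work

**Limits of conditional coverage.** Pointwise distribution-free coverage forces trivial sets [4]. The all-group requirement is due to Barber et al. [3], who show that with one response per covariate one can do little better than marginal coverage at level $1-\alpha\gamma$. Our hidden-group reduction and Proposition 4.7 adapt their argument. CFC builds on the function-class relaxation of Gibbs et al. [2], whose calibration-conditional counterpart is studied by Duchi [6].

**Repeated responses.** The closest earlier work is by Lee, Barber and Willett [5], who use repeated measurements to bound the second moment of conditional miscoverage. Deducing all-group coverage from that bound requires running it at level $\alpha\sqrt\gamma$, so its cost does not vanish. Johnson et al. [8] use paired responses to bound errors in predicted probabilities. Colombo [7] bounds conditional coverage through its variance, and his empirical bound assumes a uniformly accurate estimate of conditional coverage. Singh and Singh [16] study what a fixed pool identifies about pass@$k$. We know of no earlier sharp rate or constant for the set-size cost of all-group coverage from repeated responses.

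**Borrowed tools.** Our statistic is the score statistic for binomial overdispersion [10], and $N^{-1/4}$ is the familiar resolution for detecting a mixture [11]. Bounding subgroup risk by a mean and a variance is standard in robust optimization [14]. Our change of measure is of Chapman–Robbins type [12], as in the bias–variance bounds of [13]. The PAC procedure uses fixed-sequence testing as in [15].

## 3. Preliminaries

### 3.1 Conformal Sampling

Fix $\alpha,\gamma\in(0,\frac12]$, a test pool size $M\ge1$, and a calibration pool size $R\ge\max\{M,2\}$. In [1], $R=M$.

A *model* is a law $P$ of $(X,V,A)$, where $X$ is a prompt in a standard Borel space, $V\in[0,1]$ is a verifier score, and $A\in\{0,1\}$ indicates correctness. Candidates $(V,A)$ are i.i.d. given the prompt. The data $\mathcal D$ consist of $N$ i.i.d. prompts with $R$ labelled candidates each, together with an independent random seed.

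A *procedure* maps $\mathcal D$ measurably to a threshold function $\widehat\lambda$ with values in $[0,1]\cup\{\infty\}$. At a test prompt $x$ it draws $M$ candidates and keeps those with $V\le\widehat\lambda(x)$. The *success score* $S$ is the least score of a correct candidate among $M$, with $S=\infty$ if there is none. Coverage means $S\le\widehat\lambda(X)$.

The threshold $\infty$ is a *deferral*: it counts as covered and is charged the whole pool. Some such option is necessary, because a model may have no correct answers. The convention $S=1$ for failed pools plays this role in [1].

For $\lambda\in[0,1]$, put
$$
p_x(\lambda)=P(A=1,V\le\lambda\mid X=x),\qquad F_x(\lambda)=1-(1-p_x(\lambda))^M,\qquad G_x(\lambda)=P(V\le\lambda\mid X=x).
$$
Set all three equal to $1$ at $\lambda=\infty$. Then $F_x$ is the coverage at $x$ and $MG_x$ is the expected set size.

CFC at level $a$ uses a feature map $\Phi$ and the pinball loss $\rho_{1-a}(y)=y(1-a-\mathbf 1\{y<0\})$. It computes
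$$
\beta_{x,t}\in\arg\min_\beta\ \sum_i\rho_{1-a}\big(\min\{S_i,1\}-\Phi(X_i)^\top\beta\big)+\rho_{1-a}\big(t-\Phi(x)^\top\beta\big)
$$
and returns $\sup\{t\in[0,1]:t\le\Phi(x)^\top\beta_{x,t}\}$, with $\sup\emptyset=0$.

### 3.2 From a Linear Class to All Groups

A *group* is a measurable set $\mathcal G$ with $P(X\in\mathcal G)\ge\gamma$. For a threshold function $\lambda$, let
$$
\operatorname{cov}_{\mathcal G}(\lambda)=\mathbb E[F_X(\lambda(X))\mid X\in\mathcal G].
$$

- A procedure is **$\gamma$-valid** if $\mathbb E_{\mathcal D}\operatorname{cov}_{\mathcal G}(\widehat\lambda)\ge1-\alpha$ for every model and every group.
- For $\delta\in(0,1)$, it is **$(\gamma,\delta)$-PAC** if, for every model, with probability at least $1-\delta$ all groups satisfy $\operatorname{cov}_{\mathcal G}(\widehat\lambda)\ge1-\alpha$.

We use the constants
$$
p_*=1-\alpha^{1/M},\qquad s=M(1-p_*)^{M-1},\qquad \kappa=\sqrt{\tfrac{1-\gamma}{\gamma}},\qquad \tau=\frac{p_*(1-p_*)}{\sqrt{\binom R2}},
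$$
and
$$
\Lambda=\frac{s^2\kappa^2\tau}{4}=\frac{1-\gamma}{4\gamma}\cdot\frac{\alpha^2M^2(\alpha^{-1/M}-1)}{\sqrt{\binom R2}}. \tag{1}
$$
Throughout, $W$ is standard normal and $\mathbb P(W>z_\delta)=\delta$. Limits are taken as $N\to\infty$ with the other parameters fixed.

## 4. Method

We first give the two procedures and then the lower bounds that they match. All proofs are in Appendix B.

### 4.1 Exact Coverage of All Groups

Use $N_1=\lceil N^{0.9}\rceil$ prompts to fit CFC thresholds $\lambda_j$, called *pilots*, at finitely many levels $a_j$. Let $r_j=1-a_j^{1/M}$.

For each of the other $n=N-N_1$ prompts, let $K_{ij}$ count its correct candidates with score at most $\lambda_j(X_i)$. Define
$$
D_{ij}=\frac{K_{ij}(K_{ij}-1)}{R(R-1)}-2r_j\frac{K_{ij}}R+r_j^2,\qquad T_j=\frac1{\tau\sqrt n}\sum_{i=1}^nD_{ij}.
$$
Given the pilots, $D_{ij}$ is unbiased for $\mathbb E(p_X(\lambda_j(X))-r_j)^2$. Pilot $j$ *passes the screen* if
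$$
\Big|\frac1{nR}\sum_iK_{ij}-r_j\Big|\le n^{-2/5}\qquad\text{and}\qquad\frac1n\sum_iD_{ij}\le n^{-2/5}.
$$

An upper confidence bound on the dispersion would cost order $N^{-1/4}$. Algorithm 1 instead raises the coverage level when the statistic is positive and *lowers* it when the statistic is negative. With no hidden group, the two moves cancel to first order. A hidden group tilts the statistic enough to pay for its own undercoverage.

Partition $\mathbb R$ into consecutive intervals $I_1,\dots,I_J$ with $\mathbb P(W\in I_j)=1/J$. Put $g_j=\mathbb E[W\mid W\in I_j]$ and $\nu_J=J^{-1}\sum_jg_j^2$. Then $\nu_J\to1$ as $J\to\infty$.

> **Algorithm 1** (parameters $\theta>0$, $J\ge2$).
> 1. If $N<N_0$, defer on all prompts.
> 2. Set $w=\theta n^{-1/6}$ and $\varepsilon=(1+\frac1J)\frac{\Lambda}{\nu_J\theta}n^{-1/3}$.
> 3. Fit pilots at the levels $a_j=\alpha-\varepsilon-wg_j$, for $1\le j\le J$.
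> 4. If some pilot fails the screen, defer on all prompts.
> 5. Otherwise return the pilot $\lambda_j$ for which $\bar T=J^{-1}\sum_kT_k$ lies in $I_j$.

**Theorem 4.1 (All-group coverage).** *There is an $N_0=N_0(\alpha,\gamma,M,R,\theta,J)$ for which Algorithm 1 is $\gamma$-valid at every sample size.*

### 4.2 A High-Probability Certificate

> **Algorithm 2** (parameters $\delta$, $J\ge2$).
> 1. If $N<N_0$, defer on all prompts.
> 2. For $1\le j\le J^2$, put $y_j=j/J$ and fit a pilot at level $a_j=\alpha-y_jn^{-1/4}$.
> 3. Call $j$ *certified* if it passes the screen and $T_j\le y_j^2/(4\Lambda)-z_\delta-1/J$.
> 4. Return $\lambda_{\hat\jmath}$, where $\hat\jmath$ is the least index such that all $j\ge\hat\jmath$ are certified. Defer on all prompts if there is no such index.

**Theorem 4.2 (All-group certificate).** *There is an $N_0=N_0(\alpha,\gamma,M,R,\delta,J)$ for which Algorithm 2 is $(\gamma,\delta)$-PAC at every sample size.*

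The purpose of these algorithms is to show that the lower bounds below are exact. The values of $N_0$ given by our proofs are very large, and the algorithms defer when the pilots are inaccurate.

### 4.3 Efficiency Analysis

Validity is required under all models, while efficiency is evaluated at a single model $P$.

**Assumptions.**

**(A1)** $X$ has no atoms, and there is a measurable $q_\alpha$ with values in $[0,1]$ such that $F_x(q_\alpha(x))=1-\alpha$ for all $x$.

**(A2)** There is a convex function $C$ on an interval with $1-\alpha$ in its interior such that $G_x(\lambda)=C(F_x(\lambda))$ for all $x$ and all $\lambda\in[0,1]$. It is twice differentiable at $1-\alpha$, with
$$
b=C'(1-\alpha)>0,\qquad c=C''(1-\alpha)>0,\qquad C(1-\alpha)+\alpha b<1.
$$
The last inequality says that deferral buys coverage at a worse rate than a small increase of the threshold.

**(A3)** The feature map has fixed finite dimension, $\|\Phi\|_2\le1$, and $\mathbb E\,\Phi\Phi^\top$ is nonsingular. There are $\eta,\ell_1,\ell_2>0$ such that for each $a$ with $|a-\alpha|\le\eta$, some $q_a=\Phi^\top\beta_a$ satisfies, for all $x$:

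- $q_a(x)\in[2\eta,1-2\eta]$ and $F_x(q_a(x))=1-a$;
- the difference quotients of $F_x$ on $[q_a(x)-\eta,q_a(x)+\eta]$ lie in $[\ell_1,\ell_2]$.

Assumption (A3) is used only for upper bounds. It is a standard sufficient condition for the consistency that [1] assumes. The common curve in (A2) looks restrictive, but for continuous scores the efficiency hypotheses of [1] already force it.

**Proposition 4.3 (A common curve).** *Suppose that the candidate law depends on the prompt only through a scalar difficulty $t$, and that $V$ has no atoms given $t$. As in [1, Section 4.3], suppose that:*

- *$F_t$ is continuous and strictly increasing on $[0,1]$, and nonincreasing in $t$;*
- *$C_t=G_t\circ F_t^{-1}$ is convex, is differentiable inside its domain, and has derivative nonincreasing in $t$.*

*Then $C_t$ does not depend on $t$.*

For a procedure and an independent test prompt $X$, define
$$
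Z=F_X(\widehat\lambda(X))-(1-\alpha),\qquad e_N=\mathbb EZ,\qquad\sigma_N=(\mathbb EZ^2)^{1/2},
$$
$$
\mathcal E_N=\mathbb E\big[G_X(\widehat\lambda(X))-G_X(q_\alpha(X))\,\big|\,\mathcal D\big].
$$
Thus $M\mathcal E_N$ is the mean number of candidates returned beyond the conditional oracle.

**Theorem 4.4 (Overcoverage times fluctuation).** *Assume (A1). Every sequence of $\gamma$-valid procedures satisfies the following.*

*(a) If $\sigma_N\to0$ and $e_N=o(N^{-1/4})$, then*
$$
\liminf\sqrt N\,e_N\sigma_N\ge\Lambda.
$$

*(b) In all cases, $\liminf N^{1/4}\sigma_N>0$.*

*If (A3) also holds, then Algorithm 1 defers with probability $o(1/N)$ and satisfies*
$$
N^{1/3}e_N\to\Big(1+\frac1J\Big)\frac{\Lambda}{\nu_J\theta},\qquad N^{1/3}\sigma_N^2\to\nu_J\theta^2. \tag{2}
$$
*Hence the constant in (a) cannot be increased.*

The slope of $C$ charges for overcoverage and its curvature charges for fluctuation. Balancing the two gives the main result.

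**Theorem 4.5 (Exact price of validity).** *Under (A1) and (A2), every sequence of $\gamma$-valid procedures satisfies*
$$
\liminf N^{1/3}\,\mathbb E\mathcal E_N\ \ge\ \tfrac32\,(b^2c\Lambda^2)^{1/3}.
$$
*If (A3) also holds, then for Algorithm 1 with $\theta=(b\Lambda/c)^{1/3}$ the limit of $N^{1/3}\mathbb E\mathcal E_N$ exists and tends to this bound as $J\to\infty$.*

In particular, under (A1)–(A3), whenever the oracle has strictly smaller sets than the marginal threshold, so does Algorithm 1 for large $N$. By (1), the leading term depends on the calibration design only through $N\binom R2$, the number of labelled within-prompt pairs.

**Theorem 4.6 (Exact price of a certificate).** *Let $Y=2b\sqrt{\Lambda\,(W+z_\delta)_+}$. Under (A1) and (A2), every sequence of $(\gamma,\delta)$-PAC procedures satisfies, for every $y>0$,*
$$
\limsup\mathbb P(N^{1/4}\mathcal E_N\le y)\le\mathbb P(Y\le y).
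$$
*If (A3) also holds, then Algorithm 2 satisfies*
$$
\lim_{J\to\infty}\liminf_{N\to\infty}\mathbb P(N^{1/4}\mathcal E_N\le y)=\mathbb P(Y\le y).
$$

For $\delta<\frac12$ the median of $Y$ is $2b\sqrt{\Lambda z_\delta}$, which is of order $(\log(1/\delta))^{1/4}$ as $\delta\to0$.

Finally, the argument of [3] shows why CFC's own inputs cannot suffice.

**Proposition 4.7 (Success scores alone).** *Under (A1) and (A2), there is a constant $c_1>0$ such that, for every $N$, each $\gamma$-valid procedure that uses only the pairs $(X_i,S_i)$ and its seed has $\mathbb E\mathcal E_N\ge c_1$.*

## 5. A Synthetic Example

Let $X$ be uniform on $[0,1]$. Given $X=x$, let $V$ be uniform on $[0,(1+x)/2]$, and let $A$ be an independent fair coin. Then
$$
q_a(x)=(1+x)(1-a^{1/M}),\qquad C(u)=2\big(1-(1-u)^{1/M}\big).
$$
Take $M=R=20$, $\alpha=\gamma=0.1$ and $\Phi(x)=(1,x)/2$. Assumptions (A1)–(A3) hold, with $b\approx0.891$, $c\approx8.47$ and $\Lambda\approx0.0797$. The table evaluates our formulas; it is not a simulation.

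| Rule | Set size, to leading order |
|---|---|
| Oracle at level $\alpha$ | $4.35$ |
| Best $\gamma$-valid procedure (mean) | $4.35+10.5\,N^{-1/3}$ |
| Best PAC procedure, $\delta=0.05$ (median) | $4.35+12.9\,N^{-1/4}$ |
| Oracle at level $\alpha\sqrt\gamma$ | $6.34$ |
| Oracle at level $\alpha\gamma$ | $8.23$ |

## 6. Conclusion

With labelled candidate pools, CFC's guarantee can be extended to all groups of mass $\gamma$. Under (A1)–(A3), the least possible cost is of order $N^{-1/3}$ for exact validity and $N^{-1/4}$ for a certificate, with the constants above. Our results concern thresholds chosen before the test candidates are drawn, as in the efficiency theory of [1]. They do not address rules that inspect the test pool or the candidates' text, nor the best attainable size with a misspecified quantile model.

## Appendix A. Extended Background

Besides Hoeffding's inequality, we use two classical bounds.

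**Berry–Esseen.** Consider $n$ i.i.d. variables bounded by $B$ in absolute value, with variance $\varsigma^2>0$. The distribution function of their standardized sum is uniformly within $O(B/(\varsigma\sqrt n))$ of the standard normal one, with an absolute implied constant.

**Vapnik–Chervonenkis** [17, Chapters 12–13]. For a class of sets of VC dimension $d$, the probability that some empirical frequency from $n$ i.i.d. points differs from its mean by more than $t$ is at most $8(n+1)^de^{-nt^2/32}$.

We also record a consequence of (A2). With $z=F_x(\lambda)-(1-\alpha)$, write
$$
G_x(\lambda)-G_x(q_\alpha(x))=bz+\Gamma.
$$
There is a constant $c_0>0$ such that, uniformly in $x$ and $\lambda$,
$$
\Gamma\ge c_0z^2,\qquad\text{and}\qquad\Gamma=(c/2+o(1))z^2\ \text{ as }z\to0. \tag{3}
$$
For finite $\lambda$, the expansion is Taylor's theorem, and convexity together with $|z|\le1$ extends the quadratic lower bound to all $z$. For $\lambda=\infty$, we have $z=\alpha$ and $\Gamma=1-C(1-\alpha)-\alpha b>0$.

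## Appendix B. Proofs of the Main Results

Write $m(p)=(1-p)^M$. This function is convex and decreasing on $[0,1]$, with $m(p_*)=\alpha$, $m'(p_*)=-s$ and $m''\le M^2$.

### B.1 Proof of Theorem 4.1

Condition on the pilots, and put
$$
\pi_j(x)=p_x(\lambda_j(x)),\qquad v_j=\mathbb E(\pi_j(X)-r_j)^2,\qquad h_j=|\mathbb E\pi_j(X)-r_j|,\qquad\mu_j=\sqrt n\,v_j/\tau.
$$
Call $j$ *regular* if $\max\{v_j,h_j\}\le2n^{-2/5}$.

**Lemma B.1.** *For either algorithm, the following hold uniformly over all models and all pilots with values in $[0,1]$.*

*(i) An irregular pilot passes the screen with probability $o(1/n)$. A pilot with $\max\{v_j,h_j\}\le n^{-2/5}/2$ fails it with probability $o(1/n)$.*

*(ii) For regular $j$ and every group $\mathcal G$,*
$$
1-\operatorname{cov}_{\mathcal G}(\lambda_j)\le a_j+(2+o(1))\sqrt{\Lambda\mu_j}\;n^{-1/4}+O(n^{-2/5}).
$$

*(iii) $\mathbb ET_j=\mu_j$. For regular $j,k$, we have $\operatorname{Var}T_j=1+o(1)$ and $\operatorname{Var}(T_j-T_k)=o(1)$.*

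*Proof.* Let $B_1,\dots,B_R$ be the indicators counted by $K_{ij}$. Then
$$
D_{ij}=\binom R2^{-1}\sum_{l<l'}(B_l-r_j)(B_{l'}-r_j).
$$
Hence $|D_{ij}|\le1$ and $\mathbb ED_{ij}=v_j$. Also $\mathbb EK_{ij}/R=\mathbb E\pi_j(X)$. Hoeffding's inequality gives (i).

For (ii), Taylor's theorem gives
$$
m(\pi_j)\le a_j+|m'(r_j)|(r_j-\pi_j)+\tfrac12M^2(\pi_j-r_j)^2.
$$
Cauchy–Schwarz, applied to the covariance of $\pi_j(X)$ and $\mathbf 1_{\mathcal G}(X)$, gives
$$
\mathbb E[r_j-\pi_j(X)\mid X\in\mathcal G]\le h_j+\kappa\sqrt{v_j}.
$$
The conditional mean of $(\pi_j-r_j)^2$ on $\mathcal G$ is at most $v_j/\gamma$. Now use $|m'(r_j)|\to s$ and $s\kappa\sqrt{v_j}=2\sqrt{\Lambda\mu_j}\,n^{-1/4}$.

For (iii), $\mathbb E[D_{ij}^2\mid X_i]$ is a fixed polynomial in $(\pi_j(X_i),r_j)$, equal to $\tau^2$ at $(p_*,p_*)$. Regularity gives $\mathbb E|\pi_j(X)-p_*|=o(1)$, so $\operatorname{Var}D_{ij}=\tau^2+o(1)$. Two thresholds at the same prompt accept nested sets of candidates. Therefore
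$$
\mathbb P(K_{ij}\ne K_{ik})\le R\,\mathbb E|\pi_j(X)-\pi_k(X)|=o(1).
$$
Since $r_j-r_k\to0$, this gives $\mathbb E(D_{ij}-D_{ik})^2=o(1)$. ∎

We now prove the theorem. If some pilot is irregular, the algorithm defers with probability $1-o(1)$, so its miscoverage on any group is below $\alpha$ for large $n$.

Suppose that all pilots are regular. Let $\mu=J^{-1}\sum_j\mu_j\ge0$ and $\omega_j=\mathbb P(\bar T\in I_j)$. By Lemma B.1(iii) and Berry–Esseen,
$$
\omega_j=\mathbb P(\mu+\varsigma W\in I_j)+O(n^{-1/2}),\qquad\varsigma^2=\operatorname{Var}\bar T=1+o(1). \tag{4}
$$

Let $g$ equal $g_j$ on $I_j$, and put $\Psi(\mu,\varsigma)=\mathbb Eg(\mu+\varsigma W)$. The function $g$ is bounded, nondecreasing, and odd almost everywhere. So $\Psi$ is smooth for $\varsigma>0$ and nondecreasing in $\mu$, with
$$
\Psi(0,\varsigma)=0,\qquad\partial_\mu\Psi(0,1)=\mathbb E[Wg(W)]=\nu_J.
$$
It follows that
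$$
\Psi(\mu,\varsigma)=(1+o(1))\nu_J\mu\qquad\text{for }0\le\mu\le n^{-1/40}. \tag{5}
$$

Deferral never misses, so ignoring the screen can only increase the miscoverage. By Lemma B.1(ii) and (4), the miscoverage on any group exceeds $\alpha$ by at most
$$
-\varepsilon-w\Psi(\mu,\varsigma)+(2+o(1))\,n^{-1/4}\sum_j\omega_j\sqrt{\Lambda\mu_j}+O(n^{-2/5}). \tag{6}
$$

*Case 1: $\mu\le n^{-1/40}$.* Here $\omega_j=(1+o(1))/J$. By Jensen's inequality and (5), the two middle terms of (6) sum to at most
$$
(2+o(1))\sqrt{\Lambda\mu}\,n^{-1/4}-(1-o(1))w\nu_J\mu.
$$
Maximizing over $\mu\ge0$ bounds this by
$$
(1+o(1))\frac{\Lambda}{w\nu_J\sqrt n}=(1+o(1))\frac{\Lambda}{\nu_J\theta}\,n^{-1/3}.
$$
The offset $\varepsilon$ is larger by a fixed multiple of $n^{-1/3}$, which dominates $n^{-2/5}$. So (6) is negative for large $n$.

*Case 2: $\mu>n^{-1/40}$.* By monotonicity and (5), $w\Psi$ is at least a positive constant times $n^{-23/120}$. Regularity gives $\mu_j=O(n^{1/10})$, so the positive terms in (6) are $O(n^{-24/120})$. Again (6) is negative for large $n$.

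All estimates are uniform over models, pilots and groups, so a single $N_0$ suffices. Averaging over the pilots proves validity for $N\ge N_0$. Below $N_0$ the algorithm defers. ∎

### B.2 Proof of Theorem 4.2

Condition on the pilots. If none of them undercovers a group, there is nothing to prove. Otherwise let $j$ be the largest index whose pilot does. The output can undercover only if this $j$ is certified.

If $j$ is irregular, that has probability $o(1)$. If $j$ is regular, Lemma B.1(ii) gives
$$
y_j\le(2+o(1))\sqrt{\Lambda\mu_j}+o(1),\qquad\text{so}\qquad\mu_j\ge\frac{y_j^2}{4\Lambda}-o(1).
$$
By Lemma B.1(iii) and Berry–Esseen, $j$ is then certified with probability at most
$$
\mathbb P(W\le-z_\delta-1/J)+o(1).
$$
In both cases the probability is below $\delta$ for large $n$, uniformly over models and pilots. ∎

### B.3 Proof of Proposition 4.3

Since $V$ has no atoms, $F_t(0)=G_t(0)=0$. The function $C_t$ is continuous on $[0,F_t(1)]$, with values $0$ and $1$ at the endpoints.

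Let $t<t'$, so that $F_{t'}(1)\le F_t(1)$. On $[0,F_{t'}(1)]$, the difference $C_t-C_{t'}$ has nonnegative derivative. It is zero at the left endpoint and nonpositive at the right endpoint, so it vanishes identically.

In particular $C_t(F_{t'}(1))=1$. Convexity gives $C_t(u)\le u/F_t(1)$, so the two domains also coincide. ∎

### B.4 Proof of Theorem 4.4

**Step 1: hiding a group.** Let $P_x^-$ and $P_x^+$ be two kernels for the law of a candidate. Let $Q$ be the law of $\mathcal D$ generated as follows. Prompts are drawn from $P_X$. Each independently receives type $-$ with probability $\gamma$, and type $+$ otherwise. All candidates of a prompt are then drawn from the kernel of its type.

Write $F_x^-$ for the coverage function of $P_x^-$, and put
$$
H(\mathcal D)=\int F_x^-(\widehat\lambda(x))\,P_X(dx).
$$

**Lemma B.2.** *Let $P_X$ be nonatomic. A $\gamma$-valid procedure has $\mathbb E_QH\ge1-\alpha$. A $(\gamma,\delta)$-PAC procedure has $Q(H<1-\alpha)\le\delta$.*

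*Proof.* Choose a measurable map $U$ with $U(X)$ uniform on $[0,1)$. Cut $[0,1)$ into $k$ equal cells and regard each cell as a circle. In each cell, independently choose a uniformly placed arc of relative length $\gamma$. Let $\mathcal G$ be the preimage under $U$ of the union of the arcs. Its mass is exactly $\gamma$.

Draw $\mathcal D$ from the model that uses $P_x^-$ on $\mathcal G$ and $P_x^+$ elsewhere. When the calibration prompts occupy distinct cells, their types are independent. Hence the law of $\mathcal D$, averaged over the arcs, is within $N^2/k$ of $Q$ in total variation.

In this model,
$$
\operatorname{cov}_{\mathcal G}(\widehat\lambda)-H=\sum_{\text{cells}}\int_{\text{cell}}\Big(\frac{\mathbf 1_{\mathcal G}(x)}\gamma-1\Big)F_x^-(\widehat\lambda(x))\,P_X(dx).
$$
Each summand lies in $[-1/k,1/k]$. Given $\mathcal D$, the summands from unvisited cells are independent and centered. Therefore
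$$
\mathbb E|\operatorname{cov}_{\mathcal G}(\widehat\lambda)-H|\le N/k+k^{-1/2}.
$$

Apply the guarantee for each choice of arcs, average over the arcs, and let $k\to\infty$ with $N$ fixed. For a valid procedure this gives $\mathbb E_QH\ge1-\alpha$. For a PAC procedure it gives $Q(H<1-\alpha-t)\le\delta$ for every $t>0$, and we let $t\downarrow0$. ∎

**Step 2: the perturbation.** Let $B=\mathbf 1\{A=1,V\le q_\alpha(x)\}$, which has mean $p_*$ at every prompt. Put
$$
\phi=\frac{B-p_*}{p_*(1-p_*)}.
$$
For small $u>0$, let $P_x^\pm$ have density $1+\xi_\pm\phi$ with respect to the candidate law of $P$ at $x$, where
$$
\xi_-=-\frac us,\qquad\xi_+=\frac{u}{s\kappa^2}.
$$
The random type $\xi$ then satisfies $\mathbb E\xi=0$ and $\mathbb E\xi^2=u^2/(s\kappa)^2$.

We claim that for every threshold $\lambda$, with $z=F_x(\lambda)-(1-\alpha)$,
$$
F_x^-(\lambda)\le1-\alpha+z-u\Big(1-\frac{2|z|}\alpha\Big). \tag{7}
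$$
This is immediate for $\lambda=\infty$. For finite $\lambda$, write $p=p_x(\lambda)$. The events $\{A=1,V\le\lambda\}$ and $\{B=1\}$ are nested, which leaves two cases.

- If $\lambda\ge q_\alpha(x)$, the perturbation lowers $p$ by $\frac us\cdot\frac{1-p}{1-p_*}$. By convexity, $m$ rises by at least $|m'(p)|$ times this amount. That product equals $u\,m(p)/\alpha=u(1-z/\alpha)$.
- If $\lambda\le q_\alpha(x)$, the perturbation lowers $p$ by $\frac us\cdot\frac p{p_*}$. Since $|m'(p)|\ge s$, the function $m$ rises by at least $up/p_*$. Also $p_*-p\le|z|/s$, and
$$
sp_*=\alpha M(\alpha^{-1/M}-1)\ge\alpha\log(1/\alpha)\ge\alpha/2.
$$
So $p/p_*\ge1-2|z|/\alpha$.

This proves (7).

**Step 3: the likelihood ratio.** From now on, unmarked expectations and norms refer to the model $P$. The likelihood ratio of $Q$ is $L=\prod_{i=1}^N(1+\zeta_i)$, where
$$
\zeta_i=\sum_{k=2}^R\mathbb E[\xi^k]\sum_{l_1<\dots<l_k}\phi_{il_1}\cdots\phi_{il_k}.
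$$
The term $k=1$ is absent because $\mathbb E\xi=0$. Distinct products are orthogonal and $\mathbb E\phi^2=1/(p_*(1-p_*))$. So the $\zeta_i$ are i.i.d. with
$$
\mathbb E\zeta_i=0,\qquad|\zeta_i|=O(u^2),\qquad\mathbb E\zeta_i^2=(1+O(u^2))\frac{u^4}{16\Lambda^2}.
$$

Let $u=u_N\to0$ and put $\chi=\sqrt N\,u^2/(4\Lambda)$. If $\chi\to0$, then
$$
\|L-1\|_2=(1+o(1))\chi,\qquad\|L-1\|_4=O(\chi). \tag{8}
$$
The first estimate follows from $\mathbb EL^2=(1+\mathbb E\zeta_1^2)^N$. For the second, the summands of $\log L$ are $O(u^2)$ and have mean $O(u^4)$. Hoeffding's inequality gives $\|\log L\|_8=O(\chi)$ and $\|L\|_8=O(1)$. Now use $|L-1|\le|\log L|\,(1+L)$ and Hölder's inequality.

If instead $\chi>0$ is constant, then
$$
\log L\Rightarrow\chi W-\chi^2/2. \tag{9}
$$
Indeed, $\log L=\sum_i\zeta_i-\frac12\sum_i\zeta_i^2+O(Nu^6)$. The first sum converges in law to $\chi W$ by Berry–Esseen, and $\sum_i\zeta_i^2\to\chi^2$ in probability by Chebyshev's inequality.

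**Step 4: parts (a) and (b).** Validity on the whole prompt space gives $e_N\ge0$. Lemma B.2 and (7) give the finite-sample inequality
$$
u\Big(1-\frac2\alpha\|L\|_2\,\sigma_N\Big)\le\mathbb E[LZ]=e_N+\mathbb E[(L-1)Z]. \tag{10}
$$
If $\sigma_N\to0$ and $u=o(N^{-1/4})$, then (8) turns this into
$$
(1-o(1))\,u\le e_N+(1+o(1))\frac{\sqrt N\,u^2\sigma_N}{4\Lambda}.
$$
Taking $u=N^{-1/2}$ shows that $e_N>0$ for large $N$. Taking $u=2e_N$ then proves (a).

The same argument applies along any subsequence. If $\sigma_N=o(N^{-1/4})$ along one, then $e_N\le\sigma_N$ gives $\sqrt N\,e_N\sigma_N\to0$, contradicting (a). This proves (b).

**Step 5: accuracy of the pilots.**

**Lemma B.3.** *Under (A3), uniformly over $|a-\alpha|\le\eta$, the pilot $\lambda$ at level $a$ satisfies*
$$
\sup_x|F_x(\lambda(x))-(1-a)|\le N^{-0.42}
$$
*with probability $1-o(1/N)$.*

*Proof.* Let $\tilde S=\min\{S,1\}$. A subgradient of the average pinball loss is
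$$
\widehat\psi(\beta)=\frac1{N_1}\sum_i\Phi(X_i)\big(\mathbf 1\{\tilde S_i\le\Phi(X_i)^\top\beta\}-(1-a)\big).
$$
Let $\psi=\mathbb E\widehat\psi$. Write each feature as
$$
\Phi_k=\int_0^1\big(\mathbf 1\{\Phi_k>t\}-\mathbf 1\{\Phi_k<-t\}\big)\,dt,
$$
and apply the VC inequality to intersections of two half-spaces in $(\Phi,\tilde S)$. Since $N_1N^{-0.88}\ge N^{0.02}$, this gives $\sup_\beta\|\widehat\psi-\psi\|_2\le N^{-0.44}$ with probability $1-o(1/N)$.

Let $h=N^{-0.43}$, and let $\ell_0>0$ be the least eigenvalue of $\mathbb E\,\Phi\Phi^\top$. For large $N$ and every unit vector $d$, (A3) gives
$$
d^\top\psi(\beta_a+hd)\ge\ell_1h\,\mathbb E(\Phi^\top d)^2\ge\ell_0\ell_1h.
$$
The augmented point changes the subgradient by at most $1/N_1$ in norm. So at every point of the sphere of radius $h$ about $\beta_a$, the augmented objective has a subgradient with positive outward component.

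By convexity, every minimizer $\beta_{x,t}$ lies within $h$ of $\beta_a$. The definition of the CFC threshold now gives $|\lambda(x)-q_a(x)|\le h$ for all $x$. Finally, $\ell_2h\le N^{-0.42}$ for large $N$. ∎

**Step 6: proof of (2).** Condition on pilots that all satisfy Lemma B.3. Then $\sup_x|\pi_j(x)-r_j|=O(N^{-0.42})$. Hence all pilots are regular, $\mu_j=O(N^{-0.34})$, and all screens pass with probability $1-o(1/N)$.

By (4) and (5),
$$
\mathbb Eg(\bar T)=O(N^{-0.34}),\qquad\mathbb Eg(\bar T)^2\to\nu_J.
$$
Outside an event of total probability $o(1/N)$,
$$
Z=\varepsilon+w\,g(\bar T)+O(N^{-0.42}). \tag{11}
$$
Since $|Z|\le1$ always, taking first and second moments gives (2). Thus $\sqrt N\,e_N\sigma_N\to(1+1/J)\Lambda/\sqrt{\nu_J}$, which tends to $\Lambda$ as $J\to\infty$. ∎

### B.5 Proof of Theorem 4.5

*Lower bound.* Pass to a subsequence along which $N^{1/3}\mathbb E\mathcal E_N$ tends to its lower limit $\mathcal E_*$, which we may assume is finite. By (3),
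$$
\mathbb E\mathcal E_N\ge be_N+c_0\sigma_N^2.
$$
Since $e_N\ge0$, both $e_N$ and $\sigma_N^2$ are $O(N^{-1/3})$.

Large values of $Z$ need separate treatment, because the curvature $c$ applies only near zero. Put $Z'=Z\mathbf 1\{|Z|\le N^{-1/12}\}$ and $Z''=Z-Z'$. Then
$$
\mathbb E|Z''|^{4/3}\le N^{1/18}\sigma_N^2,\qquad\text{so}\qquad\|Z''\|_{4/3}=O(N^{-5/24})=o(N^{-1/6}).
$$
Pass to a further subsequence with $N^{1/3}e_N\to\bar e$ and $N^{1/6}\|Z'\|_2\to\vartheta$. By (3),
$$
\mathcal E_*\ge b\bar e+c\vartheta^2/2.
$$

Fix $y>0$ and take $u=yN^{-1/3}$ in (10), so that $\chi=y^2N^{-1/6}/(4\Lambda)$. Hölder's inequality and (8) give
$$
\mathbb E[(L-1)Z]\le\|L-1\|_2\|Z'\|_2+\|L-1\|_4\|Z''\|_{4/3}=\Big(\frac{\vartheta y^2}{4\Lambda}+o(1)\Big)N^{-1/3}.
$$
Therefore $y\le\bar e+\vartheta y^2/(4\Lambda)$ for every $y>0$. This forces $\vartheta>0$, and the choice $y=2\Lambda/\vartheta$ gives $\bar e\ge\Lambda/\vartheta$. Hence
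$$
\mathcal E_*\ge\frac{b\Lambda}\vartheta+\frac{c\vartheta^2}2\ge\frac32(b^2c\Lambda^2)^{1/3},
$$
with equality in the last step at $\vartheta=(b\Lambda/c)^{1/3}$.

*Upper bound.* By (11), Algorithm 1 has $|Z|=O(N^{-1/6})$ outside an event of probability $o(1/N)$. So (2) and (3) give
$$
N^{1/3}\mathbb E\mathcal E_N\to\Big(1+\frac1J\Big)\frac{b\Lambda}{\nu_J\theta}+\frac{c\,\nu_J\theta^2}2.
$$
Take $\theta=(b\Lambda/c)^{1/3}$ and let $J\to\infty$. ∎

### B.6 Proof of Theorem 4.6

*Lower bound.* Fix $y'>y/b$. Use the perturbation of Section B.4 with $u=y'N^{-1/4}$, so that $\chi=y'^2/(4\Lambda)$ is constant. By (7) and (3),
$$
H-(1-\alpha)\le\frac{\mathcal E_N}b-u+\mathbb E\Big[\frac{2u}\alpha|Z|-\frac{c_0}bZ^2\,\Big|\,\mathcal D\Big]\le\frac{\mathcal E_N}b-u+\frac{bu^2}{c_0\alpha^2}.
$$
For large $N$, the right side is negative on the event $\Omega=\{N^{1/4}\mathcal E_N\le y\}$. Lemma B.2 therefore gives $Q(\Omega)\le\delta$.

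For any $k>0$, we have $(\mathbf 1_\Omega-\mathbf 1\{L\le k\})(k-L)\le0$. Taking expectations,
$$
\mathbb P(\Omega)\le\mathbb P(L\le k)+\frac{\delta-\mathbb E[L\mathbf 1\{L\le k\}]}k.
$$
Choose $k=\exp(\chi^2/2-\chi z_\delta)$. By (9),
$$
\mathbb P(L\le k)\to\mathbb P(W\le\chi-z_\delta),\qquad\mathbb E[L\mathbf 1\{L\le k\}]\to\mathbb P(W\le-z_\delta)=\delta.
$$
Letting $y'\downarrow y/b$ yields
$$
\limsup\mathbb P(\Omega)\le\mathbb P\Big(W\le\frac{y^2}{4\Lambda b^2}-z_\delta\Big)=\mathbb P(Y\le y).
$$

*Upper bound.* By Lemmas B.1 and B.3, all screens of Algorithm 2 pass with probability tending to one. The same lemmas and Berry–Esseen give $(T_j)_j\Rightarrow(W,\dots,W)$. The certification cutoffs increase with $j$, so
$$
\mathbb P(\hat\jmath\text{ exists and }\hat\jmath\le j)\to\mathbb P\Big(W\le\frac{y_j^2}{4\Lambda}-z_\delta-\frac1J\Big).
$$
When the pilots are accurate and $\hat\jmath$ exists, (3) gives $N^{1/4}\mathcal E_N=by_{\hat\jmath}+o(1)$.

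For large $J$, take the largest $j$ with $by_j<y$. The displayed limit is then a lower bound on $\liminf\mathbb P(N^{1/4}\mathcal E_N\le y)$. As $J\to\infty$, we have $y_j\to y/b$, so this bound tends to $\mathbb P(Y\le y)$. The reverse inequality follows from Theorem 4.2 and the first part of the proof. ∎

### B.7 Proof of Proposition 4.7

Let $\xi_-=-1$ and $\xi_+=\gamma/(1-\gamma)$, and define
$$
F_x^\pm=F_x+\xi_\pm F_x(1-F_x).
$$
Since $|\xi_\pm|\le1$, these are sub-distribution functions on $[0,1]$. Each is the coverage function of a candidate law: take $p_x^\pm=1-(1-F_x^\pm)^{1/M}$, and put the remaining mass on $(V,A)=(1,0)$.

We have $\gamma F_x^-+(1-\gamma)F_x^+=F_x$. So the pairs $(X_i,S_i)$ have the same law under $Q$ as under $P$. Since $F_x^-=F_x^2$, Lemma B.2 gives $\mathbb E(1-\alpha+Z)^2\ge1-\alpha$, that is,
$$
2(1-\alpha)e_N+\sigma_N^2\ge\alpha(1-\alpha).
$$
Together with $e_N\ge0$ and (3), this yields
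$$
\mathbb E\mathcal E_N\ge be_N+c_0\sigma_N^2\ge\min\{b/2,\,c_0\}\,\alpha(1-\alpha)>0.\qquad∎
$$
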